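# Laws of state conversion for quantum Kolmogorov complexity: a classification for pure states and a cancellation theorem for mixed states

Claude

*Autonomous unpublished manuscript*

**Abstract.** For deterministic-control quantum Turing machines, $K(\rho\mid\sigma)$ is the length of a shortest classical program that turns one physical copy of $\sigma$ into $\rho$ with arbitrary precision. The algorithmic no-cloning theorem of Lemus et al. bounds one such quantity by another. We ask for all laws of this kind. When do programs for some conversions between tensor products of states yield a program for another conversion, up to a logarithmic term and an overhead depending only on the number of qubits?

For pure states the complete answer is a membership test in an explicit monoid of integer vectors. A law either holds with all coefficients equal to one, or fails by the largest possible margin in a fixed dimension. For mixed states, every law derivable by composition and one cancellation rule holds. Under a normality condition on the given conversions, no other law holds.

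In particular, the algorithmic form of Jozsa's stronger no-cloning theorem is false for mixed states. For an $n$-qubit pure state and side information of unrestricted size it is true, with optimal overhead $\Theta(2^n)$.

## 1 Introduction

The conditional Kolmogorov complexity of a string $y$ given a string $x$ is the number of bits needed to specify how to obtain $y$ from $x$ [2]. Much of the use of this notion comes from inequalities between such quantities. For strings, the linear inequalities that hold with logarithmic precision are exactly those that hold for Shannon entropy [3].

Complexity has been extended to quantum states through classical descriptions [4], qubit descriptions [5] and universal density operators [6]. Lemus, Faleiro, Mateus, Paunković and Souto [1] developed a version for the deterministic-control quantum Turing machine (dcq-TM) of [7], in which the program is classical and the condition can be a physical system. Such a condition is consumed when it is used, so the number of copies matters. They proved that every $n$-qubit state satisfies
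$$K(\rho)\le K(\rho\otimes\rho\mid\rho)+O(n).\tag{1}$$
This has no counterpart for classical descriptions. Nor does it follow by composing programs, since a cloner cannot be run without a first copy. It raises the question of which other laws physical conditions obey.

Several pieces of an answer exist for channels acting on families of states.

- Conversions of pure states are governed by Gram matrices [9]. Jozsa [8] used them to show that, among pairwise non-orthogonal states, a first copy never helps to make a second one from side information.
- Reversible conversions of mixed states are described by the Koashi–Imoto decomposition [10–12]. A catalyst can be cancelled from a reversible conversion of classical dichotomies under absolute continuity and finiteness assumptions [12]. Cancellation of catalysts and tensor powers for faithful quantum experiments appears in [14, Corollary 6.10].
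- In majorization theory, catalysts and multiple copies do enable one-way conversions [15–17]. Ordered commutative monoids provide a general language for such phenomena [18].

In this work we determine which consequences can be drawn from an arbitrary finite list of conversions.

### 1.1 Overview of results

For states $\rho_1,\dots,\rho_m$ and $a\in\mathbb N^m$, let $\rho^a=\rho_1^{\otimes a_1}\otimes\cdots\otimes\rho_m^{\otimes a_m}$. We study bounds on $K(\rho^d\mid\rho^c)$ in terms of finitely many quantities $K(\rho^{b_j}\mid\rho^{a_j})$.

- For pure states we classify these laws completely (Theorem 3.2). The valid ones hold with overhead $O(n4^n)$ plus a logarithmic term, where $n$ bounds the number of qubits of each $\rho_i$. For the others there are states of fixed dimension for which the given conversions cost $O(1)$ bits, $K(\rho^d)$ is arbitrarily large, and $\rho^c$ saves only $O(1)$ bits.
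- For mixed states of arbitrary ranks we prove every law obtained from composition and a single cancellation rule. When a monoid attached to the given conversions is normal, there are no other laws (Theorem 3.3).
- With no normality assumption, we determine for mixed states all the laws that bound an unconditional complexity, as (1) does. We also determine all the laws that become valid after adding a suitable catalyst (Corollary 3.4).
- With arbitrary quantum side information, (1) remains true for pure states, but the optimal overhead is $\Theta(2^n)$. For mixed states no overhead depending only on the dimensions suffices (Theorem 8.1).

Section 2 fixes the model and Section 3 states the classification. Section 4 relates channels to programs. Section 5 proves the valid laws, and Sections 6 and 7 refute the others. Section 8 treats side information, and Section 9 lists what remains open. Two lemmas are proved in the Appendix.

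## 2 Preliminaries

### 2.1 Complexity given a physical state

Let $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and fix a universal dcq-TM as in [1].

**Definition 2.1** (Conditional complexity). A string $p$ *converts* $\sigma$ into $\rho$ if, for every $k\ge1$, the machine with classical input $(p,k)$ and quantum input $\sigma$ halts with an output within distance $1/k$ of $\rho$. The least length of such a $p$ is $K(\rho\mid\sigma)$. For empty $\sigma$ we write $K(\rho)$.

We use only two properties of the model. Circuits may add ancillas and discard qubits.

- **(M1)** The control does not read the quantum tape. Hence, for given $p$, $k$ and number of input qubits, the machine either diverges or applies a circuit $\Phi_{p,k}$ that is independent of the input state and can be found by classical simulation.
- **(M2)** Circuits have computable matrices and are dense among channels. If an algorithm produces a circuit from a string $q$, the precision $k$ and the number of input qubits, then a program of length $|q|+O(1)$ applies these circuits.

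### 2.2 Families of states

A *rule* is a pair of vectors in $\mathbb N^m$, written $a\to b$. We write $|a|$ for the sum of the coordinates and $e_i$ for the unit vectors.

A *family* is a set $\Theta$ of tuples $\rho=(\rho_1,\dots,\rho_m)$ on fixed Hilbert spaces. Its *diameter* is the supremum of $D(\rho_i,\rho_i')$ over all $i$ and all $\rho,\rho'\in\Theta$. The family *admits* $a\to b$ if a single channel maps $\rho^a$ to $\rho^b$ for every $\rho\in\Theta$.

**Lemma 2.1** (Gram criterion [9]). *Let $\alpha_\theta,\beta_\theta$ be unit vectors in finite-dimensional spaces. One channel maps the state $\alpha_\theta$ to the state $\beta_\theta$ for all $\theta$ if and only if there are unit vectors $\zeta_\theta$ in a finite-dimensional space with*
$$\langle\alpha_\theta|\alpha_{\theta'}\rangle=\langle\beta_\theta|\beta_{\theta'}\rangle\langle\zeta_\theta|\zeta_{\theta'}\rangle .$$

Indeed, both conditions say that $\alpha_\theta\mapsto\beta_\theta\otimes\zeta_\theta$ extends to an isometry.

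## 3 Conversion laws

**Definition 3.1** (Laws). A *law* consists of premises $a_j\to b_j$ for $1\le j\le r$, and a conclusion $c\to d$. Put
$$\kappa=\sum_j K(\rho^{b_j}\mid\rho^{a_j}).$$
The law *holds* for a class of states if all $\rho_1,\dots,\rho_m$ in the class, on at most $n$ qubits each, satisfy
$$K(\rho^d\mid\rho^c)\le\kappa+O(\log(\kappa+2))+O(n4^n).\tag{2}$$
It *fails completely* for the class if there is a fixed $n$ such that, for every $N$, some computable states in the class, on at most $n$ qubits each, satisfy
$$\kappa=O(1),\qquad K(\rho^d)\le N+O(1),\qquad K(\rho^d\mid\rho^c)\ge N-O(1).\tag{3}$$
The constants depend on the law and on the universal machine.

Complete failure excludes every bound on $K(\rho^d\mid\rho^c)$ by a function of $\kappa$ and $n$.

Let $\Gamma\subset\mathbb Z^m$ be the additive monoid generated by the vectors $a_j-b_j$ and $e_i$. It records the net consumption of copies under the premises and discarding. Let
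$$\Lambda=\{z\in\mathbb Z^m:\ qz\in\Gamma\cap(-\Gamma)\text{ for some integer }q\ge1\}.$$
This is a subgroup with torsion-free quotient. Write $\pi:\mathbb Z^m\to\mathbb Z^m/\Lambda\cong\mathbb Z^s$ for the projection, and let $M=\pi(\mathbb N^m)$. The monoid $M$ is *normal* if it contains every point of $\mathbb Z^s$ in the convex cone that it generates.

**Lemma 3.1.** *There is an integer linear form $w$ on $\mathbb Z^s$ with $w(\pi\gamma)>0$ for every generator $\gamma$ of $\Gamma$ outside $\Lambda$.*

*Proof.* Otherwise, by Gordan's theorem of the alternative, a nontrivial nonnegative integer combination of these generators lies in $\Lambda$. A multiple of it lies in $-\Gamma$. Each generator occurring in it then lies in $\Gamma\cap(-\Gamma)$, a contradiction. ∎

**Definition 3.2** (Derivations). We write $c\vdash d$ if $d$ can be reached from $c$, staying in $\mathbb N^m$, by steps of three kinds:

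1. *applying a premise:* replace $x$ by $x-a_j+b_j$, provided $x\ge a_j$;
2. *discarding:* replace $x$ by $x-e_i$;
3. *cancellation:* replace $x$ by $y$, provided $x-y\in\Lambda$.

If $\gamma\in\Gamma$ and all coordinates of $t$ are large enough, steps 1 and 2 lead from $t+\gamma$ to $t$. Consequently
$$c-d\in\Gamma+\Lambda\quad\Longrightarrow\quad c+t\vdash d+t\ \text{ for some }t\in\mathbb N^m.\tag{4}$$

**Theorem 3.2** (Pure states). *If $c-d\in\Gamma+\Lambda$, the law holds for pure states. Otherwise it fails completely for pure states.*

**Theorem 3.3** (Mixed states). *If $c\vdash d$, the law holds for all states. If $M$ is normal and $c\nvdash d$, the law fails completely, already for diagonal states.*

Normality is automatic when the states can be given positive weights such that every premise strictly lowers the total weight. In that case $\Lambda=0$ and $M=\mathbb N^m$.

**Corollary 3.4.** *For arbitrary premises:*

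1. *The law with conclusion $0\to d$ holds for all states if and only if $d\in\Lambda$.*
2. *There is a $t$ such that the law with conclusion $c+t\to d+t$ holds for all states if and only if $c-d\in\Gamma+\Lambda$.*

*Proof.* Sufficiency follows from Theorem 3.3 and (4). Necessity follows from Theorem 3.2. For the first item, note that $d\notin\Lambda$ gives $w(-\pi d)<0$, so $-d\notin\Gamma+\Lambda$. ∎

The table lists some instances. Juxtaposition denotes the tensor product.

| Premises | Conclusion | Pure states | All states |
|---|---|---|---|
| $\rho\to\rho\rho$ | $\varnothing\to\rho$ | holds | holds |
| $\rho\tau\to\sigma\tau,\ \ \sigma\tau\to\rho\tau$ | $\rho\to\sigma$ | holds | holds |
| $\rho\rho\to\sigma\sigma,\ \ \sigma\sigma\to\rho\rho$ | $\rho\to\sigma$ | holds | holds |
| $\rho\tau\to\rho\rho$ | $\tau\to\rho$ | holds | fails |
| $\rho^{\otimes3}\to\sigma^{\otimes3},\ \ \rho^{\otimes5}\to\sigma^{\otimes5}$ | $\rho^{\otimes7}\to\sigma^{\otimes7}$ | fails | fails |

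The first row is (1), for which [1] gives a better overhead than (2).

## 4 From channels to programs and back

**Lemma 4.1.** *For every program $p$ and fixed input and output sizes, one channel maps $\sigma$ to $\rho$ whenever $p$ converts $\sigma$ into $\rho$.*

*Proof.* If there is such a pair at all, then all the $\Phi_{p,k}$ are defined and have the right output size. Channels of fixed sizes form a compact set, and any limit point of the sequence $\Phi_{p,k}$ works. ∎

A *cell* is a set of tuples specified by the following data for each $i$:

- the number of qubits of $\rho_i$;
- optionally, the requirement that $\rho_i$ is pure;
- optionally, a constraint $D(\rho_i,C_i)\le\delta_i$, with a rational Hermitian matrix $C_i$ and a rational number $\delta_i$.

**Lemma 4.2.** *Given a cell $X$ and programs $p_1,\dots,p_r$, let $\Theta$ be the set of $\rho\in X$ such that $p_j$ converts $\rho^{a_j}$ into $\rho^{b_j}$ for every $j$. There is an algorithm with input $(X,p_1,\dots,p_r,k)$ that, whenever $\Theta$ is nonempty and admits $c\to d$, outputs a circuit $\Psi$ with $D(\Psi(\rho^c),\rho^d)<1/k$ for all $\rho\in\Theta$.*

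*Proof.* Let $Y$ be the compact set of tuples that satisfy the size and purity requirements. On $Y$, let $f_l(\rho)$ be the maximum of $-1$, the numbers $D(\rho_i,C_i)-\delta_i$, and the numbers
$$D\big(\Phi_{p_j,k'}(\rho^{a_j}),\rho^{b_j}\big)-1/k'\qquad(j\le r,\ k'\le l).$$
These circuits exist because $\Theta\neq\varnothing$. The set $\Theta$ consists of the points where $f_l\le0$ for all $l$.

Search for a circuit $\Psi$ and an integer $l$ such that
$$\max\{f_l(\rho),\ 1/k-D(\Psi(\rho^c),\rho^d)\}>0\quad\text{for all }\rho\in Y.$$
This function is computable and has a known Lipschitz constant. Its strict positivity, when true, can therefore be verified on a sufficiently fine net of $Y$. Any circuit found has the required property.

The search terminates. Take $\Psi$ with error at most $1/(2k)$ on $\Theta$. The compact set where its error is at least $1/k$ is covered by the increasing open sets $\{f_l>0\}$, hence by one of them. ∎

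**Lemma 4.3.** *Let $\rho(\theta)$, $\theta\in[0,1]^h$, be a family whose matrix entries are rational functions with computable coefficients and denominators that do not vanish on $[0,1]^h$. If it admits the premises but not the conclusion, then for every $N$ one of its members satisfies (3).*

*Proof.* For each premise, a fixed program can search for a circuit with error less than $1/k$ on all of $[0,1]^h$, as above. Thus $\kappa=O(1)$ on the family.

For any channel $\Phi$, clear denominators in $\Phi(\rho^c(\theta))-\rho^d(\theta)$. The entries become polynomials, not all zero, of degree less than some constant $B$ in each variable. Substitute
$$\theta(t)=(t,t^B,\dots,t^{B^{h-1}}).$$
Distinct monomials remain distinct, so $\Phi$ performs the conversion for fewer than $B^h$ values of $t\in[0,1]$. By Lemma 4.1 the same is true of every program.

Among the $2^N$ values $t=i/2^N$ with $0\le i<2^N$, some value therefore needs a program of length at least $N-O(1)$. The $N$ bits of $t$ determine the matrix of $\rho^d$, so $K(\rho^d)\le N+O(1)$ by (M2). ∎

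## 5 Cancellation and the valid laws

For a state $\sigma$ and $z\in\mathbb C$, define $\sigma^z$ on the support of $\sigma$ and extend it by zero. In particular, $\sigma^0$ is the support projection. For an indexed set of states $(\sigma_\theta)$, put
$$I_\sigma(\theta_1,\dots,\theta_k;z)=\operatorname{Tr}\big(\sigma_{\theta_1}^{z_1}\cdots\sigma_{\theta_k}^{z_k}\big),\qquad z_1+\dots+z_k=1 .$$
These functions are entire in $z$ and multiplicative under tensor products. For faithful states they are a form of the canonical state of Guţă and Jenčová [13]. We need arbitrary supports and a bound on $k$, and we prove this version in the Appendix.

**Lemma 5.1.** *Let $(\sigma_\theta)$ and $(\tau_\theta)$ act on spaces of dimension at most $q$. If channels convert each of them into the other, then $I_\sigma=I_\tau$. Conversely, if $I_\sigma=I_\tau$ for all $k\le2q^2$, then such channels exist.*

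**Theorem 5.2** (Cancellation). *Let $u_1,v_1,\dots,u_h,v_h,x,y\in\mathbb N^m$, with $x-y$ in the real span of the vectors $u_l-v_l$. There is a constant $C$ with the following property. If a family on at most $n$ qubits per coordinate has diameter at most $2^{-Cn}$, and admits $u_l\to v_l$ and $v_l\to u_l$ for every $l$, then it admits $x\to y$.*

Some restriction on the family is necessary, since a catalyst with pairwise orthogonal values makes every conversion possible.

*Proof.* Let $\delta$ be the diameter, and put
$$q=2^{n\max(|x|,|y|)},\qquad B=1+\sum_l\|u_l-v_l\|_1 .$$
Fix members $\theta_1,\dots,\theta_k$ of the family, with $k\le2q^2$. Let $I_i(z)$ be the invariant of their $i$-th coordinates.

We first estimate $I_i$ at $z^*=(1,0,\dots,0)$. Let $\sigma$ be the $i$-th state of $\theta_1$, and let $P_l$ be the support projection of the $i$-th state of $\theta_l$. Then $\operatorname{Tr}\sigma(1-P_l)\le\delta$. Telescoping and the Cauchy–Schwarz inequality give
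$$|1-I_i(z^*)|\le\sum_{l=2}^k\big|\operatorname{Tr}\sigma P_2\cdots P_{l-1}(1-P_l)\big|\le2q^2\sqrt\delta .$$
Choose $C$ so that the right side is at most $1/(2B)$. In a neighbourhood of $z^*$, the principal logarithms $L_i=\operatorname{Log}I_i$ then exist and satisfy $|L_i|<2/B$.

By Lemma 5.1 and multiplicativity, $\sum_i(u_l-v_l)_iL_i$ is a multiple of $2\pi\mathrm i$. Its modulus is less than $2$, so it vanishes. It follows that $\sum_i(x-y)_iL_i=0$. Hence
$$\prod_iI_i^{x_i}=\prod_iI_i^{y_i}$$
near $z^*$, and by analyticity on the whole hyperplane $z_1+\dots+z_k=1$. The converse part of Lemma 5.1 finishes the proof. ∎

**Proof of the positive parts of Theorems 3.2 and 3.3.** We first work with channels.

Let $z_1,\dots,z_h$ generate the group $\Gamma\cap(-\Gamma)$. For large $t$, steps 1 and 2 lead from $t+z_l$ to $t$ and back. A family that admits the premises therefore admits both of these conversions. Since $\Lambda$ lies in the span of the $z_l$, Theorem 5.2 applies to each of the finitely many cancellation steps of a derivation. Thus, if $c\vdash d$, there is a constant $C\ge1$ such that every family of diameter at most $2^{-Cn}$ that admits the premises also admits $c\to d$.

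For pure states, assume only that $c-d\in\Gamma+\Lambda$. By (4) and the previous paragraph, such a family admits $c+t\to d+t$ for some $t$. Its diameter is less than $1$, so no two values of $\rho^t$ are orthogonal. As in [8], divide the identity of Lemma 2.1 by their inner product. The same lemma then shows that the family admits $c\to d$.

Now let $\rho$ be a tuple with $\kappa<\infty$, and let $p_j$ be shortest programs for the premises. Rounding matrix entries to $O(n)$ bits gives a cell $X\ni\rho$ of diameter at most $2^{-Cn}$, described by $O(n4^n)$ bits. In the pure case, include the purity requirements in $X$.

The family $\Theta$ of Lemma 4.2 contains $\rho$, and it admits the premises by Lemma 4.1. It therefore admits $c\to d$. Lemma 4.2 and (M2) turn a description of $X,p_1,\dots,p_r$ into a program converting $\rho^c$ into $\rho^d$. Its length satisfies (2). ∎

## 6 Counterexamples with pure states

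We represent a monoid by polynomials with nonnegative coefficients. Nonnegativity of high powers of a polynomial has been studied extensively; see [19] and its references. Here we need to separate a prescribed monoid from a prescribed point outside it.

Fix a finite nonempty set $G\subset\mathbb Z^s$ and an integer linear form $w$ that is positive on $G$. Let $S$ be the monoid generated by $G$.

A *representation* is a homomorphism $z\mapsto\varphi_z$ from $\mathbb Z^s$ to the multiplicative group of formal power series over $\mathbb Q$, in finitely many variables, with constant term $1$. It is *positive* if $\varphi_g$ is a polynomial with nonnegative coefficients for every $g\in G$. We write $[x^v]f$ for a coefficient of $f$. The next lemma is proved in the Appendix.

**Lemma 6.1.** *Let $\varphi$ be a representation and $u$ an exponent vector such that $[x^v]\varphi_g\ge0$ for all $v\le u$ and $g\in G$. Then there is a positive representation $\varphi'$ with $[x^v]\varphi'_z=[x^v]\varphi_z$ for all $v\le u$ and all $z$.*

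**Proposition 6.2.** *For every $z_0\in\mathbb Z^s\setminus S$ there is a positive representation such that $\varphi_{z_0}$ has a negative coefficient.*

*Proof.* We use induction on $w(z_0)$. If $w(z_0)\le0$, let $w'=Lw-\langle z_0,\cdot\rangle$ for a large integer $L$. This form is positive on $G$ and negative at $z_0$, so $\varphi_z=(1+x)^{w'(z)}$ works.

Let $w(z_0)>0$. For each $g\in G$, the point $z_0-g$ lies outside $S$ and has smaller weight. Multiply the representations given by induction, using disjoint sets of variables. This gives a positive representation $\beta$ and exponents $u_g$ with
$$[x^{u_g}]\beta_{z_0-g}<0\qquad(g\in G).\tag{5}$$
If $\beta_{z_0}$ has a negative coefficient we are done, so assume it has none. We combine the separate inequalities (5) into one by means of a statistical test.

*The test.* Let $u=\sum_gu_g$ and $\mathcal B=\{v:0\le v\le u\}$. For a series $f$ with nonnegative coefficients, put $\|f\|=\sum_{v\in\mathcal B}[x^v]f$. If $\|f\|>0$, let $P_f$ be the probability distribution $[x^v]f/\|f\|$ on $\mathcal B$.

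Define $\xi_g(v)=[x^{u_g}](x^v\beta_{-g})$. The mean of $\xi_g$ under $P_f$ is
$$[x^{u_g}](f\beta_{-g})/\|f\| .$$
For $f=x^{v'}\beta_g$ with $v'\in\mathcal B$, this mean is nonnegative. For $f=\beta_{z_0}$, (5) gives an $\eta>0$ such that it is at most $-2\eta$ for every $g$.

Let $A\subset\mathcal B^L$ be the set of $(v_1,\dots,v_L)$ such that $\frac1L\sum_l\xi_g(v_l)\le-\eta$ for every $g\in G$. The functions $\xi_g$ are bounded. By Chebyshev's inequality we can therefore fix $L$ so that independent samples satisfy:

- **(a)** $\Pr(A)>1/2$ if every $v_l$ has law $P_{\beta_{z_0}}$;
- **(b)** $\Pr(A)<1/2$ if $v_l$ has law $P_{x^{v'_l}\beta_g}$, for any one $g\in G$ and any $v_1',\dots,v_L'\in\mathcal B$.

*The new representation.* Take $L$ copies $\mathbf x=(x^{(1)},\dots,x^{(L)})$ of the variables and one more variable $y$. With $\mathbf u=(u,\dots,u)$, put
$$Q=\sum_{\mathbf v\in\mathcal B^L}\Big(\tfrac12-1_A(\mathbf v)\Big)\mathbf x^{\mathbf u-\mathbf v},\qquad
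\varphi_z=(1+yQ)^{w(z)}\prod_{l=1}^L\beta_z(x^{(l)}).$$
For $z\in G\cup\{z_0\}$ and $\mathbf v'\in\mathcal B^L$,
$$[y\,\mathbf x^{\mathbf u-\mathbf v'}]\varphi_z=w(z)\Big(\tfrac12-\Pr(A)\Big)\prod_l\|x^{v_l'}\beta_z\| ,$$
where $v_l$ has law $P_{x^{v'_l}\beta_z}$.

By (b), this coefficient is nonnegative for $z\in G$. By (a), it is negative for $z=z_0$ and $\mathbf v'=0$. The coefficients of $\varphi_g$ that do not involve $y$ are also nonnegative. Apply Lemma 6.1 to the monomial $y\,\mathbf x^{\mathbf u}$. ∎

**Proof of the negative part of Theorem 3.2.** Let $G$ consist of the nonzero images under $\pi$ of the generators of $\Gamma$, and take $w$ from Lemma 3.1. By assumption, $z_0=\pi(c-d)$ is not in $S=\pi\Gamma$. Take $\varphi$ from Proposition 6.2, with $h$ variables and $[x^u]\varphi_{z_0}<0$.

For $z\in S$ and $\theta\in[0,1]^h$, define the unit vector
$$\psi_z(\theta)=\varphi_z(\theta\circ\theta)^{-1/2}\sum_v\sqrt{[x^v]\varphi_z}\;\theta^v\,|v\rangle ,$$
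where $\circ$ is the coordinatewise product. The sum is finite, and
$$\langle\psi_z(\theta)|\psi_z(\theta')\rangle=\frac{\varphi_z(\theta\circ\theta')}{\sqrt{\varphi_z(\theta\circ\theta)\,\varphi_z(\theta'\circ\theta')}}\tag{6}$$
is multiplicative in $z$. Let $\rho_i(\theta)$ be the pure state $\psi_{\pi e_i}(\theta)$, embedded in a system of qubits. Lemma 2.1, with $\zeta_\theta=\psi_{\pi(a_j-b_j)}(\theta)$, shows that this family admits every premise.

Suppose it admits $c\to d$. By Lemma 2.1 and (6), the smooth kernel
$$\varphi_{z_0}(\theta\circ\theta')=\varphi_{\pi c}(\theta\circ\theta')\big/\varphi_{\pi d}(\theta\circ\theta')$$
is positive semidefinite on $[0,1]^h$. Apply the same forward difference quotient of order $u$ at $0$ in both arguments, and let the step tend to zero. This gives $(u!)^2[x^u]\varphi_{z_0}\ge0$, a contradiction. Lemma 4.3 now gives complete failure. ∎

## 7 Counterexamples with mixed states

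For mixed states we must build conversions that really require their catalysts. Probability distributions suffice, viewed as diagonal states. The construction runs the rules backwards and introduces new variables at every step. This idea is related to unfoldings of Petri nets [20] and to Trnková's representation of commutative semigroups [21].

**Proposition 7.1.** *Let $w$ be a linear form with positive integer coefficients $w_i$, such that $w(a_j)>w(b_j)$ for every $j$. Suppose that steps 1 and 2 do not lead from $c$ to $d$. Then there is a family of diagonal states, with entries as in Lemma 4.3, that admits every $a_j\to b_j$ and does not admit $c\to d$.*

*Proof.* Put $H=1+w(c)\big(1+\sum_jw(b_j)\big)$.

*Tokens.* A token has a type in $\{1,\dots,m\}$, a depth in $\{0,\dots,H\}$, and a value, which is a Laurent monomial. For a multiset $T$ of tokens, let $\operatorname{type}T\in\mathbb N^m$ count the types, and let $\operatorname{val}T$ be the product of the values.

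The tokens of depth $0$ form a set $T_0$ of type $d$, and their values are distinct variables.

For $h=1,\dots,H$, consider each rule $j$ and each nonempty multiset $T$ of maximal depth $h-1$ with $\operatorname{type}T\le b_j$. Create a set $F(j,T)$ of new tokens of depth $h$, with type $a_j$. This set is nonempty because $w(a_j)>0$. Give all but one of its tokens new variables as values, and choose the last value so that
$$\operatorname{val}F(j,T)=\operatorname{val}T .$$
There are finitely many tokens; let $L$ be their number.

**Claim.** *If a multiset $Z$ has $\operatorname{val}Z=\operatorname{val}T_0$, then steps 1 and 2 lead from $\operatorname{type}Z$ to $d$. If moreover $Z$ contains a token of depth $H$, then $w(\operatorname{type}Z)\ge H$.*

Suppose that a deepest token of $Z$ has depth $h\ge1$ and belongs to $F(j,T)$. Consider a variable introduced for $F(j,T)$. Among the tokens of depth at most $h$, it occurs only in its own token, with exponent $1$, and in the last token of $F(j,T)$, with exponent $-1$. It does not occur in $\operatorname{val}T_0$. All tokens of $F(j,T)$ therefore have the same multiplicity in $Z$.

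Replace one copy of $F(j,T)$ in $Z$ by $T$. This preserves the value. On types, it applies rule $j$ and then discards, so the weight drops by at least $1$. Repeating, we reach a multiset of depth $0$, which must be $T_0$. Each replacement at depth $h$ introduces a token of depth $h-1$, so starting from depth $H$ takes at least $H$ replacements. This proves the Claim.

*Distributions.* Let every variable range over $[1,2]$, written as $1+\theta_l$ with $\theta_l\in[0,1]$. Let $J$ be the set of multisets $T$ that contain a token of depth $H$ and satisfy $\operatorname{type}T\le b_j$ for some $j$. Define the following distributions.

- $B$ outputs a uniformly random $T\in J$, together with a random sign of mean $\eta\operatorname{val}T$.
- $E_i$ outputs a uniformly random token $t$ of type $i$, together with a random sign of mean $\varepsilon_{\operatorname{depth}t}\operatorname{val}t$.

If the set to be sampled is empty, the distribution is trivial. The numbers $\eta,\varepsilon_0,\dots,\varepsilon_H$ are rationals in $(0,1]$, small enough that all the means are at most $1$. We fix $\eta$ now and choose the $\varepsilon_h$ below. Set
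$$\rho_i=B^{\otimes w_i}\otimes E_i .$$

*The premises are admitted.* Since $w(a_j)>w(b_j)$, it suffices to convert $B\otimes E^{a_j}$ into $E^{b_j}$. Let $O$ be the outcome set of $E^{b_j}$. An outcome with tokens $t_l$ and signs $s_l$ has probability
$$\frac1{|O|}\Big(1+\sum_{I\ne\varnothing}\ \prod_{l\in I}s_l\,\varepsilon_{\operatorname{depth}t_l}\cdot\operatorname{val}T_I\Big),\tag{7}$$
where $T_I$ is the multiset of the $t_l$ with $l\in I$. Each $\operatorname{val}T_I$ has an unbiased estimator from one sample of $B\otimes E^{a_j}$.

- If $T_I\in J$, use the sign output by $B$, multiplied by $|J|/\eta$, when $B$ shows $T_I$. Use $0$ otherwise.
- Otherwise $T_I$ has maximal depth $h-1$ for some $h\le H$. Match the tokens of $F(j,T_I)$ with the factors of $E^{a_j}$. Estimate the value of each token in the same way from its factor, and multiply. By independence, the product has mean $\operatorname{val}F(j,T_I)=\operatorname{val}T_I$. Its modulus is at most $(L/\varepsilon_h)^{|a_j|}$.

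Substitute these estimators in (7). A term of the sum then has modulus at most $\varepsilon_H|J|/\eta$ in the first case, and at most $\varepsilon_{h-1}(L/\varepsilon_h)^{|a_j|}$ in the second. Choose $\varepsilon_H,\varepsilon_{H-1},\dots,\varepsilon_0$, in this order, so that these bounds are at most $2^{-|b_j|}$ for every $j$.

The substituted expressions are now nonnegative. They sum to $1$ over $O$, because summing over the signs removes every term with $I\neq\varnothing$. They thus define a stochastic map, independent of $\theta$, whose output law is (7).

*The conclusion is not admitted.* The monomial $\operatorname{val}T_0$ has an unbiased estimator from $E^d$. If a channel converted $\rho^c$ into $\rho^d$, this monomial would be a linear combination of the outcome probabilities of $B^{\otimes w(c)}\otimes E^c$. These probabilities are linear combinations of monomials $\operatorname{val}Z$, where
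$$Z=Z_0+T_1+\dots+T_l,\qquad\operatorname{type}Z_0\le c,\quad T_1,\dots,T_l\in J,\quad l\le w(c).$$
Distinct Laurent monomials are linearly independent, so some such $Z$ has $\operatorname{val}Z=\operatorname{val}T_0$.

We have $w(\operatorname{type}Z)<H$. By the Claim, $Z$ contains no token of depth $H$, so $l=0$. Then $\operatorname{type}Z\le c$, and the Claim shows that steps 1 and 2 lead from $c$ to $d$. This contradicts the hypothesis. ∎

**Proof of the negative part of Theorem 3.3.** Since $M$ is normal, there is an integer linear map $\ell:\mathbb Z^s\to\mathbb Z^f$ with
$$M=\{z\in\mathbb Z^s:\ell(z)\ge0\}.$$
We may take its first coordinate to be the form $w$ of Lemma 3.1, which is nonnegative on $M$.

On $\mathbb N^f$, consider the rules $\ell\pi a_j\to\ell\pi b_j$ for those $j$ with $\pi a_j\neq\pi b_j$. Each of them strictly lowers the first coordinate. Give that coordinate a large weight and the others weight $1$. Each rule then strictly lowers the total weight.

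Suppose that these rules and discarding lead from $\ell\pi c$ to $\ell\pi d$. Postponing all discarding to the end leaves the rules applicable. We obtain points $z_0=\pi c,z_1,\dots,z_q$ and indices $j_l$ such that
$$z_l-\pi a_{j_l}\in M,\qquad z_{l+1}=z_l-\pi a_{j_l}+\pi b_{j_l},\qquad z_q-\pi d\in M.$$
Write $z_l=\pi(a_{j_l}+t_l)$ for $l<q$, and $z_q=\pi(d+t_q)$, with all $t_l\in\mathbb N^m$. Alternating cancellation with the steps from $a_{j_l}+t_l$ to $b_{j_l}+t_l$ leads from $c$ to $d+t_q$. Discarding gives $c\vdash d$, contrary to assumption.

Proposition 7.1 therefore supplies distributions $P_1,\dots,P_f$ for this system. Set $\rho_i=P^{\ell\pi e_i}$. Up to the order of the factors, $\rho^x=P^{\ell\pi x}$ for every $x\in\mathbb N^m$. The family admits all the premises, including those with $\pi a_j=\pi b_j$, and does not admit $c\to d$. Apply Lemma 4.3. ∎

## 8 On cloning with side information

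Inequalities for strings remain valid when the same condition is added to every term. For (1), the effect of a physical condition is quite different.

**Theorem 8.1.**

1. *For every pure $n$-qubit state $\psi$ and every state $\tau$ on any number of qubits,*
$$K(\psi\mid\tau)\le K(\psi\otimes\psi\mid\psi\otimes\tau)+O(2^n).$$
2. *For all large $n$ there are pure states $\psi$ on $n$ qubits and $\tau$ on $2^{n+1}$ qubits with $K(\psi\otimes\psi\mid\psi\otimes\tau)=O(\log n)$ and $K(\psi\mid\tau)=\Omega(2^n)$.*
3. *For mixed states the corresponding law fails completely.*

*Proof.* (1) Jozsa's theorem [8] concerns a finite family of pairs $(\psi,\tau)$ in which the states $\psi$ are pure and no two are orthogonal. It says that if the family admits $\psi\otimes\tau\to\psi\otimes\psi$, then it admits $\tau\to\psi$. Compactness of the set of channels extends this to infinite families.

By the usual volume bound, we can compute from $n$ a cover of the pure states by $2^{O(2^n)}$ balls of radius $1/4$ with rational centres. No such ball contains an orthogonal pair. Take the cell that places $\psi$ in its ball, requires it to be pure, and leaves $\tau$ unconstrained. Now apply Lemma 4.1, Jozsa's theorem and Lemma 4.2. The size of $\tau$ is part of the machine's input, so only $n$ and the index of the ball must be added to the program.

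(2) We use the orthogonality graph, as in the exact communication separation of [23]. Let $q=2^n$. For $x\in\{\pm1\}^q$, put
$$\psi_x=q^{-1/2}\sum_lx_l|l\rangle,\qquad\tau_x\propto\sum_{y\in\{\pm1\}^q,\ y\perp x}|\{x,y\}\rangle ,$$
where an unordered pair is stored in $2q$ qubits.

For $x\ne y$, exactly one of $\langle\psi_x|\psi_y\rangle$ and $\langle\tau_x|\tau_y\rangle$ vanishes. The states $\psi_x\otimes\tau_x$ are thus pairwise orthogonal. A channel computable from $n$ reads $x$ and prepares $\psi_x\otimes\psi_x$.

A channel cannot send non-orthogonal states to orthogonal ones. By Lemma 4.1, the set of $x$ for which one program converts $\tau_x$ into $\psi_x$ contains no orthogonal pair. The Frankl–Rödl theorem [22] bounds the size of such a set by $(2-\epsilon)^q$, for an absolute $\epsilon>0$ and all large $q$ divisible by $4$. Some $x$ therefore needs a program of length $\Omega(q)$.

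(3) Give $\rho$ weight $1$ and $\tau$ weight $2$. The premise $\rho\tau\to\rho\rho$ lowers the weight, so $\Lambda=0$. It cannot be applied to $\tau$ alone, so $\tau\to\rho$ has no derivation. Apply Theorem 3.3. ∎

## 9 Discussion

The results identify the mechanism behind the algorithmic no-cloning theorem. Cloning followed by discarding has no net effect, and catalysts and multiplicities can be cancelled from any such cycle. For pure states, catalysts can also be removed from one-way conversions. Together with composition, these principles account for every law of the form (2) for pure states. For mixed states, composition and cancellation account for every such law when $M$ is normal.

Three questions are not settled here.

1. We do not know whether derivations capture all laws for mixed states when $M$ is not normal. The simplest such premises are $\rho^{\otimes3}\to\sigma^{\otimes2}$ and its reverse. By Corollary 3.4, what is missing is only the determination of which catalysts suffice.
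2. We do not know the optimal overhead in (2). Theorem 8.1 does not decide it, because its lower bound uses side information much larger than the cloned state.
3. We have determined which complexities bound which others, but not when coefficients smaller than one suffice.

## 10 Appendix

### 10.1 Proof of Lemma 5.1

Restrict the two Hilbert spaces $\mathcal H,\mathcal H'$ to the spans of the supports of the states. This affects neither the invariants nor convertibility.

*Necessity.* We use the structure theorem for interconvertible families [10, 11], in the form of [12, Theorem 4]. Up to unitaries,
$$\sigma_\theta=\bigoplus_j\mu_{j,\theta}\otimes\omega_j,\qquad\tau_\theta=\bigoplus_j\mu_{j,\theta}\otimes\omega_j',$$
where $\mu_{j,\theta}\ge0$ and the states $\omega_j,\omega_j'$ do not depend on $\theta$. Since the exponents sum to $1$, both invariants equal
$$\sum_j\operatorname{Tr}\big(\mu_{j,\theta_1}^{z_1}\cdots\mu_{j,\theta_k}^{z_k}\big).$$

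*Short products determine all products.* Put $X_\theta=\sigma_\theta\oplus\tau_\theta$. Let $W_k(\theta,z)$ be the span of the products $X_{\theta_1}^{z_1}\cdots X_{\theta_k}^{z_k}$ with $\theta_k=\theta$ and $\sum_lz_l=z$. These spaces increase with $k$, and
$$W_{k+1}(\theta,z)=\sum_{\theta',y}X_{\theta'}^y\,W_k(\theta,z-y).\tag{8}$$
Right multiplication by $X_\theta^y$ is a bijection from $W_k(\theta,z)$ to $W_k(\theta,z+y)$, so the dimension does not depend on $z$.

By (8), once this dimension fails to grow with $k$, it never grows again. It starts at $1$ and is at most $2q^2$, so the spaces are constant from $k=2q^2$ on. By hypothesis, the functional $\operatorname{Tr}_{\mathcal H}-\operatorname{Tr}_{\mathcal H'}$ vanishes on $W_{2q^2}(\theta,1)$ for every $\theta$. Hence $I_\sigma=I_\tau$ for all $k$.

*An isomorphism of algebras.* Let $\mathcal A_z$ be the span of the products of powers of the $\sigma_\theta$ with total exponent $z$. Then $\mathcal A_0$ is a $*$-algebra. It contains the identity, because some finite sum of support projections is invertible. Define $\mathcal A_0'$ in the same way from the $\tau_\theta$.

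Let $A\in\mathcal A_0$ and $A'\in\mathcal A_0'$ be given by the same expression. Equality of the invariants gives
$$\operatorname{Tr}\sigma_\theta A^*A=\operatorname{Tr}\tau_\theta A'^*A'\quad\text{for all }\theta.$$
The supports span the spaces, so $A=0$ if and only if $A'=0$. Thus $\alpha(A)=A'$ is a well-defined $*$-isomorphism, and it satisfies $\operatorname{Tr}\tau_\theta\alpha(A)=\operatorname{Tr}\sigma_\theta A$.

*The channels.* Choose finitely many $\theta$ whose supports span $\mathcal H$. Summing over them, put $R=\sum\sigma_\theta$ and $R'=\sum\sigma_\theta^{-1}$. Both are invertible, and $RR'\in\mathcal A_0$. Hence
$$R^{-1}=R'(RR')^{-1}\in\mathcal A_{-1}.$$
It follows that $A_\theta=\sigma_\theta R^{-1}$ lies in $\mathcal A_0$ for every $\theta$, and that conjugation by $R$ preserves $\mathcal A_0$. For real $t$, conjugation by $R^{\mathrm it}$ is a polynomial in the diagonalizable map $Y\mapsto RYR^{-1}$, so it also preserves $\mathcal A_0$.

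Under this invariance, Takesaki's theorem [24] gives a unital completely positive $\mathcal A_0$-bimodule map $E:B(\mathcal H)\to\mathcal A_0$ with $\operatorname{Tr}RE(Y)=\operatorname{Tr}RY$. Therefore
$$\operatorname{Tr}\tau_\theta\,\alpha(E(Y))=\operatorname{Tr}\sigma_\theta E(Y)=\operatorname{Tr}RE(YA_\theta)=\operatorname{Tr}RYA_\theta=\operatorname{Tr}\sigma_\theta Y.$$
The dual of $\alpha\circ E$ is thus a channel that sends every $\tau_\theta$ to $\sigma_\theta$. The other direction is symmetric. ∎

### 10.2 Proof of Lemma 6.1

Choose linearly independent integer forms $n_1,\dots,n_s$ that are positive on $G$. They can be obtained by adding a large multiple of $w$ to the coordinate forms. Power series with constant term $1$ form a $\mathbb Q$-vector space under multiplication. Hence $\varphi_z=\prod_lf_l^{\,n_l(z)}$ for suitable series $f_l$ with constant term $1$.

Put $E=2|u|+2$. For a large integer $R$, define
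$$f_l'=\sum_{v\le u}([x^v]f_l)\,x^v+\sum_{v\not\le u,\ |v|\le E}R^{|v|}x^v,\qquad\varphi'_z=\prod_l(f_l')^{n_l(z)} .$$
The monomials $x^v$ with $v\not\le u$ span an ideal, so the coefficients at $v\le u$ are unchanged for every $z$.

Fix $g\in G$ and put $n(g)=\sum_ln_l(g)$. Then $\varphi_g'$ is a polynomial of degree at most $E\,n(g)$. Let $v\not\le u$ with $|v|\le E\,n(g)$.

The coefficient $[x^v]\varphi_g'$ is a polynomial in $R$ of degree at most $|v|$. Its coefficient of $R^{|v|}$ counts the ways to write $v$ as an ordered sum of $n(g)$ exponents, each of which is either zero or an exponent $v'\not\le u$ with $|v'|\le E$. There is at least one such way.

- If $|v|\le E$, use $v$ itself.
- Otherwise split $v$ into $\lceil|v|/E\rceil$ parts whose sizes differ by at most one. Each size lies between $E/2=|u|+1$ and $E$, so no part is $\le u$.

The finitely many coefficients in question are therefore all positive when $R$ is large enough. ∎
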